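# On the existence of best risk unbiased predictors in normal models

Claude

*Autonomous unpublished manuscript*

**Abstract** A uniquely best risk unbiased predictor is known to be almost equivariant, but such predictors have been exhibited for only a few losses. This paper studies their existence for two or more normal observations with unknown mean and known variance. The loss, averaged over the unobserved variable, is assumed to be a convex function of the error $u$ that tends to infinity more slowly than every $e^{\varepsilon|u|^2}$. For a scalar predictand, we prove that a best risk unbiased predictor exists for every variance if and only if the averaged loss is squared error, LINEX loss, or the expected check loss for predicting a normal (possibly degenerate) variable. For a vector predictand and a rotation invariant loss, only squared error remains. Under every other loss of these kinds, existence fails outside a countable set of variances. We show that exceptional variances can occur, but not for non-Lipschitz losses of polynomial growth.

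**Keywords** Convex loss · Entire function · Equivariance · Median unbiased · Prediction limit · Risk unbiased

## 1 Introduction

Suppose an unobserved quantity $Y$ is to be predicted from data $X$, and their joint distribution involves an unknown parameter $\theta$. As risk can rarely be minimized at all $\theta$ simultaneously, it is customary to impose equivariance or unbiasedness. Equivariance yields an optimal rule for a very wide range of losses. To give unbiasedness a similar scope, Lehmann (1951) attached a notion of *risk unbiasedness* to every loss. Xiao (2000) and Nayak and Qin (2010) carried the notion over to prediction. Zhou and Nayak (2015), extending a theorem of Lehmann, proved that a uniquely best risk unbiased predictor is almost equivariant, provided that it exists. This leaves a basic question: for which losses does it exist?

Positive answers are known for squared error (Lehmann and Scheffé 1950) and for absolute error, where risk unbiasedness is median unbiasedness (Pfanzagl 1970, 1979). Klebanov (1976) arrived at the LINEX loss by asking which losses allow a Rao–Blackwell theorem for risk unbiased estimators. That requirement concerns a whole class of models, and it does not decide whether a best rule exists in a given one. Bondesson (1975) kept squared error fixed, varied the location family, and related existence to zeros of characteristic functions. His work is the closest to ours in method. We know of no earlier determination of the possible losses, even for a normal mean.

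We give such a determination for convex losses in the normal model with known variance, under a mild growth condition. This model has a complete sufficient statistic, monotone likelihood ratio and a transitive commutative group, so it is the natural test of any general theory. For scalar $Y$, a best risk unbiased predictor exists for all variances exactly when the second derivative of the averaged loss is a point mass or has the form
$$\exp(b_0+b_1u-b_2u^2),\qquad b_2\ge 0 .$$
Mean unbiasedness and median unbiasedness are the two ends of this family. Its members with $b_2>0$ arise in setting a prediction limit for a normal variable. Thus, prediction joins the classical optimality theories into a single one, and no other convex loss of this kind has such a theory. For rotation invariant losses in higher dimensions, only squared error has one.

Section 2 sets up the problem and proves the positive results, which are essentially known. In Sect. 3, we construct exactly risk unbiased competitors and derive a necessary condition on the complex critical points of an entire function. The characterization is proved in Sect. 4 and illustrated in Sect. 5. In Sect. 6, we show that a loss outside the family can admit a best predictor at an exceptional variance. Section 7 lists some remaining questions.

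## 2 Risk unbiasedness in normal prediction problems

### 2.1 Formalization of the problem

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be a random sample from $N_p(\theta,\sigma^2I)$, where $\theta\in\mathbb R^p$ is unknown and $\sigma$ is known. Put $\tau=\sigma^2/n$ and let $\varphi_\tau$ be the density of $Z=\bar X-\theta$. We predict
$$Y=\theta+q(X)+\xi$$
under a loss $\ell(d-y)$. Here, $q$ is a known function and $\xi$ is independent of $X$, with a known distribution. Estimation of $\theta$ is the case $q=0$, $\xi=0$.

A translation of the data induces a transformation of $Y$ that involves $X$, as allowed by Zhou and Nayak (2015). Subtracting $q(X)$ from $Y$ and from each predictor, we may take $q=0$. The conditional expected loss of a prediction $d$ is then $\rho(d-\theta)$, where
$$\rho(u)=E\,\ell(u-\xi).$$

**Assumption 1** The function $\rho:\mathbb R^p\to[0,\infty)$ is convex, $\rho(u)\to\infty$ as $|u|\to\infty$, and $\rho(u)=O(e^{\varepsilon|u|^2})$ for every $\varepsilon>0$. If $p\ge2$, then $\rho(u)$ depends only on $|u|$.

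Assumption 1 is in force except in Example 5. Its growth condition ensures that $\bar X$ has finite risk for every $\sigma$. By convexity, $\nabla\rho$ exists almost everywhere and satisfies the same growth condition.

Let $R(\delta,\theta)=E_\theta\rho(\delta(X)-\theta)$. The definition of Nayak and Qin (2010) takes the following form.

**Definition 1** A predictor $\delta$ is risk unbiased if
$$E_\theta\,\rho(\delta(X)-\theta)\le E_\theta\,\rho(\delta(X)-\theta')\quad\text{for all }\theta,\theta'.$$
Let $\mathcal U$ be the class of risk unbiased predictors whose risk is finite everywhere. A member of $\mathcal U$ is *best* if it minimizes $R(\delta,\theta)$ over $\mathcal U$ for every $\theta$.

We do not require a best predictor to be unique.

### 2.2 Reduction by equivariance

The equivariant predictor $\bar X+t$ has constant risk
$$c(t)=c_\tau(t)=\int\rho(u)\varphi_\tau(u-t)\,du. \tag{1}$$
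In each direction, the second derivative of $\rho$ is a nonnegative measure, which is nonzero because $\rho\to\infty$. So, the Hessian $H(t)$ of $c$ is positive definite on $\mathbb R^p$. Let $t_0$ be the unique minimizer of $c$ and put $\delta_0=\bar X+t_0$. Since $E_\theta\rho(\delta_0-\theta')=c(t_0+\theta-\theta')$, we have $\delta_0\in\mathcal U$.

**Lemma 1** *If a best risk unbiased predictor exists, then $\delta_0$ is one.*

*Proof* Let $\delta$ be best. As in Zhou and Nayak (2015, Theorem 3), $\delta(X_1+b,\dots,X_n+b)-b$ belongs to $\mathcal U$ and has risk $R(\delta,\theta+b)$. Thus, $R(\delta,\theta)\le R(\delta,\theta+b)$ for all $\theta$ and $b$, and the risk of $\delta$ is a constant $R_*$.

The rest is the usual minimax argument (cf. Girshick and Savage 1951). Let $c^K(t)=\int_{|z|\le K}\rho(t+z)\varphi_\tau(z)\,dz$. Conditioning on the residuals and using Fubini's theorem, we get
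$$\int_{|\theta|\le L}R(\delta,\theta)\,d\theta\ \ge\ \mathrm{vol}\{|x|\le L-K\}\,\inf c^K .$$
Letting $L\to\infty$ gives $R_*\ge\inf c^K$. The functions $c^K$ are continuous, tend to infinity with $|t|$, and increase to $c$. By Dini's theorem, $\inf c^K\to c(t_0)$, and so $R_*\ge c(t_0)$. □

The integral (1) is holomorphic in $(t,\tau)$ for $t\in\mathbb C^p$ and $\operatorname{Re}\tau>0$, if inner products are extended bilinearly. For real $\tau$,
$$|c(t)|\le e^{|\operatorname{Im}t|^2/2\tau}c(\operatorname{Re}t).$$
With $e_1=(1,0,\dots,0)$, define
$$a(r)=a_\tau(r)=\frac{d}{dr}\,c_\tau(re_1),\qquad r\in\mathbb C. \tag{2}$$
This is an entire function of order at most two. It satisfies $a'>0$ on the real line and has exactly one real zero.

### 2.3 Losses that admit a best predictor

For $0<\alpha<1$, let $\ell_\alpha(z)=(1-\alpha)\max(z,0)+\alpha\max(-z,0)$ be the check loss.

**Definition 2** The class $\mathcal L_1$ consists of the functions $K\rho_0(u-m)+K'$, where $K>0$, $m$ and $K'$ are real, and $\rho_0$ is one of the following:

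(a) $\rho_0(u)=u^2$;

(b) $\rho_0(u)=e^{bu}-bu$, with $b\neq0$;

(c) $\rho_0(u)=E\,\ell_\alpha(u-\xi)$, with $0<\alpha<1$ and $\xi\sim N(0,v)$, $v\ge0$.

For $p\ge2$, $\mathcal L_p$ consists of the functions $K|u|^2+K'$, $K>0$.

*Remark 1* Under Assumption 1 with $p=1$, $\rho\in\mathcal L_1$ if and only if the measure $\rho''$ is a point mass or has a density $\exp(b_0+b_1u-b_2u^2)$ with $b_2\ge0$. Indeed, $\rho''$ determines $\rho$ up to an affine function, and the condition $\rho\to\infty$ leaves only the forms listed.

The next result collects standard arguments. Part (c) uses the familiar link between exact prediction limits and similar two-sample tests (see Faulkenberry 1973; Cox 1975).

**Proposition 1** *If $\rho\in\mathcal L_p$, then $\delta_0$ is best risk unbiased for every $\sigma$ and $n$.*

*Proof* We may take $K=1$ and $m=K'=0$. For squared error, this is the Lehmann–Scheffé theorem.

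In case (b), $\delta\in\mathcal U$ implies $E_\theta e^{b\delta}=e^{b\theta}$, so that $R(\delta,\theta)=1-bE_\theta(\delta-\theta)$. Completeness gives $E(e^{b\delta}|\bar X)=e^{b\delta_0}$, and Jensen's inequality gives $E(b\delta|\bar X)\le b\delta_0$. Hence, $\delta_0$ is best.

In case (c), we may take $Y=\theta+\xi$ with $\xi\sim N(0,v)$. Each $\delta\in\mathcal U$ satisfies $P_\theta(\delta\ge Y)\ge\alpha$ and $P_\theta(\delta\le Y)\ge1-\alpha$ for all $\theta$, with equality for $\delta_0$. Fix $\theta$ and a real $s$, and put $\theta_s=\theta+s\tau/(\tau+v)$. The law of $(X,Y+s)$ under $\theta$ has a density proportional to $\exp\{s(y-\bar x)/(\tau+v)\}$ with respect to the law of $(X,Y)$ under $\theta_s$. The Neyman–Pearson lemma now yields
$$P_\theta(\delta-Y\ge s)\ge P_\theta(\delta_0-Y\ge s)\quad\text{for }s>0,$$
$$P_\theta(\delta-Y\le s)\ge P_\theta(\delta_0-Y\le s)\quad\text{for }s<0.$$
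Integrating over $s$ gives $R(\delta,\theta)\ge R(\delta_0,\theta)$. □

## 3 A necessary condition for optimality

To see what can go wrong, take $p=\tau=1$ and $\rho(u)=u^4$. For all $\theta$,
$$E[Z^2\sin(\theta+Z)]=0,\qquad E[Z^3\sin(\theta+Z)]=2e^{-1/2}\cos\theta .$$
So, adding $\varepsilon\sin\bar X$ to $\bar X$ preserves risk unbiasedness to first order and lowers the risk at some $\theta$. The underlying facts are $a'(i)=0$ and $a(i)\ne0$. We shall turn this observation into an exact construction that works at any complex point.

In this section we assume $t_0=0$. This is automatic for $p\ge2$. For $p=1$, it is achieved by replacing $\rho$ with $\rho(\cdot+t_0)$ and each $\delta$ with $\delta-t_0$, which only translates $c$ and $a$.

### 3.1 Risk unbiased competitors

Let $\mathcal K$ be the class of real functions $k$ with $\int e^{b|u|}|k(u)|\,du<\infty$ for all $b$. It is a commutative algebra under convolution. For $k\in\mathcal K$, $\zeta\in\mathbb C^p$ and bounded measurable $\nu$, put
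$$\hat k(\zeta)=\int e^{\zeta\cdot u}k(u)\,du,\qquad T_k\nu(x)=\int\nu(x+u)k(u)\,du .$$
Note that $T_kT_l=T_{k*l}$.

Fix $s_0,\dots,s_p\in\mathbb R^p$. For $0\le j\le p$ and $1\le i\le p$, define members of $\mathcal K$ by
$$k_{0j}(u)=\varphi_\tau(u)\{\rho(u+s_j)-\rho(u)\},\qquad k_{ij}(u)=\varphi_\tau(u)\{\partial_i\rho(u+s_j)-\partial_i\rho(u)\}.$$
Using convolution as the product, let $\kappa$ be the determinant of $(k_{ij})_{0\le i,j\le p}$ and let $m_j$ be the cofactor of $k_{0j}$. Then
$$\sum_j k_{0j}*m_j=\kappa,\qquad \sum_j k_{ij}*m_j=0\quad(1\le i\le p). \tag{3}$$

**Lemma 2** *Suppose $\bar X$ is best risk unbiased. If $\nu$ is bounded and $T_{m_j}\nu\ge0$ for all $j$, then $T_\kappa\nu\ge0$.*

*Proof* The functions $w_j=T_{m_j}\nu$ are bounded. Choose $\varepsilon>0$ with $\varepsilon\sum_jw_j\le1$. Given $\bar X$, let $\delta=\bar X+s_j$ with probability $\varepsilon w_j(\bar X)$, $j=0,\dots,p$, and let $\delta=\bar X$ otherwise. The choice can be made using $X_1-X_2$, which is independent of $\bar X$ and has a known continuous distribution. So, $\delta$ is a nonrandomized function of $X$.

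The convex function $b\mapsto E_\theta\rho(\delta-\theta+b)$ is finite, and it is differentiable because $\delta$ has a density. By (3), its partial derivatives at $b=0$ are
$$\partial_ic(0)+\varepsilon\sum_jT_{k_{ij}}w_j(\theta)=0 .$$
Hence, $\delta\in\mathcal U$. Also by (3), $R(\delta,\theta)-R(\bar X,\theta)=\varepsilon T_\kappa\nu(\theta)$, and this must be nonnegative. □

For $t\in\mathbb C^p$, consider the square matrix whose $j$th column, $0\le j\le p$, is
$$\begin{pmatrix}c(t+s_j)-c(t)\\ \nabla c(t+s_j)-\nabla c(t)\end{pmatrix}. \tag{4}$$
Let $J(t)$ be its determinant and $D_0(t),\dots,D_p(t)$ the cofactors of its top row. Completing the square in the normal density gives
$$\hat m_j(\zeta)=e^{p\tau\zeta\cdot\zeta/2}D_j(\tau\zeta),\qquad \hat\kappa(\zeta)=e^{(p+1)\tau\zeta\cdot\zeta/2}J(\tau\zeta). \tag{5}$$

**Lemma 3** *Suppose $\bar X$ is best risk unbiased. Let $z\in\mathbb C^p$, and suppose all $D_j$ are positive on the segment from $0$ to $\operatorname{Re}z$. Then*
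$$|J(z)|\le e^{|\operatorname{Im}z|^2/2\tau}\,J(\operatorname{Re}z)\,\max_j\frac{|D_j(z)|}{D_j(\operatorname{Re}z)}. \tag{6}$$

*Proof* Write $z/\tau=\zeta=\lambda+i\omega$. Take a smooth function $\psi$ that is bounded above, has bounded second derivative, and satisfies $0\le\psi'\le1$ and $\psi(y)=y$ for $y\le1$. Take a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ for $y\le0$ and to $0$ for $y\ge1$. Let $K$ be a complex number such that
$$|K|\,|\hat m_j(\zeta)|<\hat m_j(\lambda)\quad\text{for all }j. \tag{7}$$
For $\varepsilon>0$, write $y=\varepsilon\lambda\cdot x$ and define the bounded functions
$$N_\varepsilon(x)=e^{\psi(y)/\varepsilon},\qquad \nu_\varepsilon(x)=N_\varepsilon(x)\{1+\chi(y)\operatorname{Re}(Ke^{i\omega\cdot x})\}.$$

By Taylor's theorem,
$$\left|\frac{N_\varepsilon(x+u)}{N_\varepsilon(x)}-e^{\psi'(y)\lambda\cdot u}\right|\le C\varepsilon|u|^2e^{|\lambda\cdot u|},$$
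and also $|\chi(y+\varepsilon\lambda\cdot u)-\chi(y)|\le C\varepsilon|u|$. Moreover, $\psi'(y)=1$ wherever $\chi(y)\ne0$. So, for each $k\in\mathcal K$, uniformly in $x$,
$$\frac{T_k\nu_\varepsilon(x)}{N_\varepsilon(x)}=\hat k(\psi'(y)\lambda)+\chi(y)\operatorname{Re}\{Ke^{i\omega\cdot x}\hat k(\zeta)\}+O(\varepsilon). \tag{8}$$

For $k=m_j$, the sum of the first two terms has a positive lower bound. This follows from (7) when $y\le1$, and from (5) and the positivity of $D_j$ on the segment when $y>1$. Thus, Lemma 2 applies to $\nu_\varepsilon$ for small $\varepsilon$. Taking $k=\kappa$ and $x=0$ in (8) and letting $\varepsilon\to0$, we get
$$\hat\kappa(\lambda)+\operatorname{Re}\{K\hat\kappa(\zeta)\}\ge0 .$$
As $K$ is arbitrary subject to (7), we have $|\hat\kappa(\zeta)|\le\hat\kappa(\lambda)\max_j|\hat m_j(\zeta)|/\hat m_j(\lambda)$. By (5), this is (6). □

### 3.2 Complex critical points

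**Theorem 1** *If a best risk unbiased predictor exists, then every complex zero of $a_\tau'$ is a zero of $a_\tau$.*

*Proof* By Lemma 1, $\bar X$ is best. Suppose $a'(r)=0$ and $a(r)\ne0$, and put $z=re_1$. For $p\ge2$, we have $r\ne0$, and $c(t)$ is an entire function of $t\cdot t$. Hence, for every $p$,
$$\nabla c(z)=a(r)e_1,\qquad H(z)=\operatorname{diag}(0,\gamma,\dots,\gamma),$$
where $\gamma=a(r)/r\ne0$; the entries $\gamma$ are absent if $p=1$. The function $s\mapsto\partial_1c(z+s)-\partial_1c(z)$ is not identically zero and has no linear term. Let $P$ be the first nonzero homogeneous term of its Taylor series, and let $k\ge2$ be its degree.

We choose a simplex with vertices $v_0,\dots,v_p\in\mathbb R^p$ and positive weights $b_j$ such that
$$\sum_jb_jv_j=0,\qquad \sum_jb_jP(v_j)\ne0 . \tag{9}$$
To do so, take a real $v$ with $P(v)\ne0$. Weights $2$ and $1$ at $v$ and $-2v$ satisfy (9), since $2+(-2)^k\ne0$. Complete these points to a simplex, give the new vertices small weights, and translate slightly to restore mean zero.

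The weights are proportional to $(-1)^j\det(v_l)_{l\ne j}$. After interchanging two vertices if necessary and rescaling the weights, we may assume that they equal these numbers.

Now let $s_j=hv_j$, with $h\downarrow0$. Uniformly for $t$ on the segment from $0$ to $\operatorname{Re}z$,
$$D_j(t)=h^p\{b_j\det H(t)+O(h)\}.$$
So, Lemma 3 applies for small $h$. By the first relation in (9), on this segment we also have
$$J(t)=\sum_jD_j(t)\{h\nabla c(t)\cdot v_j+O(h^2)\}=O(h^{p+2}).$$

At $t=z$, the successive rows of (4) have leading terms
$$h\,a(r)v_{j1},\qquad h^kP(v_j),\qquad h\gamma v_{j2},\ \dots,\ h\gamma v_{jp}.$$
Therefore, $D_j(z)=O(h^{k+p-1})$ and
$$J(z)=h^{k+p}\Big\{\pm a(r)\gamma^{p-1}\sum_jb_jP(v_j)+O(h)\Big\}.$$
The left side of (6) is thus of exact order $h^{k+p}$, while its right side is $O(h^{k+p+1})$. This is a contradiction. □

## 4 Characterization of the losses

Theorem 1 allows $a'$ to vanish at multiple zeros of $a$. A familiar property of the heat equation is that such zeros do not persist when $\tau$ changes.

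**Lemma 4** *For all but countably many $\tau>0$, every complex zero of $a_\tau$ is simple.*

*Proof* Since $\partial_\tau c=\frac12\Delta c$, we have
$$\partial_\tau a=\tfrac12\{a''+(p-1)(a/r)'\},$$
where the last term is absent for $p=1$. For $p\ge2$, the zero at $r=0$ is simple, so we may assume $r\ne0$.

For $m\ge2$, let $S_m$ be the set of $(r,\tau)$ such that $r$ is a zero of $a_\tau$ of multiplicity exactly $m$. The holomorphic map $(r,\tau)\mapsto(a^{(m-2)},a^{(m-1)})$ vanishes on $S_m$. At a point of $S_m$, its Jacobian matrix has the form
$$\begin{pmatrix}0&\frac12a^{(m)}\\ a^{(m)}&*\end{pmatrix},$$
which is nonsingular. Thus, each point of $S_m$ is isolated in $S_m$, and $\bigcup_mS_m$ is countable. □

Let $T(\rho)$ be the set of $\tau>0$ for which every zero of $a_\tau'$ is a zero of $a_\tau$. In the next proof, Hadamard's factorization theorem is used as in Cramér (1936).

**Lemma 5** *If $T(\rho)$ is uncountable, then $\rho\in\mathcal L_p$.*

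*Proof* By Lemma 4, $a_\tau'$ has no zeros for uncountably many $\tau$. It has order at most two and is positive on the real line. So, for these $\tau$, it is the exponential of a real polynomial of degree at most two.

Let $p=1$. For any one such $\tau$, the identity
$$\int e^{tu/\tau}\varphi_\tau(u)\,\rho''(du)=e^{t^2/2\tau}a_\tau'(t)$$
shows that the finite measure $\varphi_\tau\rho''$ is a multiple of a normal or degenerate distribution. Hence, $\rho''$ is a point mass or has a density $\exp(b_0+b_1u-b_2u^2)$. The growth condition gives $b_2\ge0$, and Remark 1 applies.

Let $p\ge2$. Then $a_\tau$ is odd, so $a_\tau'(r)=Ke^{-br^2}$, with $K>0$ and $b$ depending on $\tau$. Since $c_\tau$ inherits the growth condition on $\mathbb R^p$, we have $b\ge0$. If $b=0$ for some $\tau$, then $c_\tau(t)=K|t|^2/2+\text{const}$. By uniqueness of Laplace transforms, $\rho\in\mathcal L_p$.

Otherwise, there are $\tau_1<\tau_2$ and $\eta>0$ such that
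$$c_{\tau_i}(t)=A_i|t|+B_i+O(e^{-\eta|t|^2}),\qquad t\in\mathbb R^p, \tag{10}$$
with $A_i>0$, for $i=1,2$. Let $W\sim N_p(0,(\tau_2-\tau_1)I)$. Then $c_{\tau_2}(t)=Ec_{\tau_1}(t+W)$, and expanding $E|t+W|$ as $|t|\to\infty$ gives
$$c_{\tau_2}(t)=A_1|t|+B_1+\frac{A_1(p-1)(\tau_2-\tau_1)}{2|t|}+o(|t|^{-1}).$$
This contradicts (10) for $i=2$. □

Proposition 1, Theorem 1 and Lemma 5 together prove our main result.

**Theorem 2** *Let $\rho$ satisfy Assumption 1.*

(i) *If $\rho\in\mathcal L_p$, then a best risk unbiased predictor exists for every $\sigma>0$ and $n\ge2$.*

(ii) *If $\rho\notin\mathcal L_p$, then $T(\rho)$ is countable, and no best risk unbiased predictor exists when $n\ge2$ and $\sigma^2/n\notin T(\rho)$. In particular, for all but countably many $\sigma$, none exists for any $n\ge2$.*

In two situations, a single variance is enough.

**Theorem 3** *Let $\rho$ satisfy Assumption 1, fix $\sigma>0$ and $n\ge2$, and suppose a best risk unbiased predictor exists.*

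(i) *If $\rho$ has at most polynomial growth and is not Lipschitz, then $\rho$ is quadratic.*

(ii) *Let $p=1$. If a best risk unbiased predictor also exists under a loss $\rho(u)+bu+b'$ that satisfies Assumption 1 and has $b\ne0$, then $\rho\in\mathcal L_1$.*

*Proof* In (ii), a zero of $a'$ would be a zero of both $a$ and $a+b$. So, $a'$ has no zeros, and the argument for $p=1$ in Lemma 5 applies.

In (i), $a$ has at most polynomial growth on the real line. It is also unbounded there, since otherwise $\rho\le c$ would grow at most linearly and hence be Lipschitz.

Suppose $a$ is transcendental. By Theorem 1, it has no nonzero critical value. By the Denjoy–Carleman–Ahlfors theorem, an entire function of finite order has only finitely many asymptotic values (see Nevanlinna 1970). For a transcendental entire function whose critical values and finite asymptotic values form a bounded set, Eremenko and Lyubich (1992, Lemma 1) give constants $K,R>0$ such that
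$$\left|\frac{r\,a'(r)}{a(r)}\right|\ge K\log\frac{|a(r)|}{R}\quad\text{whenever }|a(r)|>R .$$
Integrating along a real half-line on which $|a|$ increases to infinity, we get $\log|a(r)|\ge C|r|^K$ for some $C>0$ and large $|r|$. This contradicts polynomial growth.

Thus, $a$ is a polynomial, say of degree $m$ with $l$ distinct zeros. Exactly $m-l$ of the $m-1$ zeros of $a'$ lie at zeros of $a$, so $l=1$ by Theorem 1. The real zero of $a$ is simple, so $m=1$. Hence, $c$ and $\rho$ are quadratic. □

## 5 Examples

*Example 1* Consider estimating $\theta$ under $\rho(u)=|u|^s$, $s\ge1$. By rescaling, existence of a best risk unbiased estimator for one $\sigma$ implies existence for all $\sigma$. So, by Theorem 2, for any given $\sigma$ and $n\ge2$, one exists if and only if $s=2$, or $s=1$ and $p=1$. In particular, the optimality theory of median unbiased estimation does not extend to the spatial median. By Theorem 3(i), there is also no best risk unbiased estimator under asymmetric squared error, for any $\sigma$.

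*Example 2* For Huber's loss, $p=1$, $\rho$ is even and $\rho''$ is the indicator of $[-k,k]$. Here, $a(0)=0$ and
$$a'(iy)=e^{y^2/2\tau}\int_{-k}^k\varphi_\tau(u)\cos(uy/\tau)\,du .$$
The integral equals $2\tau\varphi_\tau(k)\sin(ky/\tau)/y+O(y^{-2})$, so it has a smallest positive zero $y_1$. Then $a(iy_1)=i\int_0^{y_1}a'(iy)\,dy\ne0$. By Theorem 1, no best risk unbiased estimator exists for any $k>0$, $\sigma>0$ and $n\ge2$, although this loss interpolates between squared and absolute error.

*Example 3* Consider predicting the next observation $X_{n+1}$ under a loss $\ell$ that itself satisfies Assumption 1. Now $\rho=\ell*\varphi_{\sigma^2}$ depends on $\sigma$. If $\ell\in\mathcal L_p$, then $\rho\in\mathcal L_p$ and a best risk unbiased predictor exists. In general, the function $a_\tau$ formed from $\rho$ equals the function $a_{\tau+\sigma^2}$ formed from $\ell$. So, if $\ell\notin\mathcal L_p$, none exists unless $\sigma^2(1+1/n)$ lies in the countable set $T(\ell)$.

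*Example 4* Let $p=1$ and $\ell=\ell_\alpha$, and let $\xi$ have a continuous distribution with finite mean. A predictor with finite risk is risk unbiased exactly when $P_\theta(Y\le\delta(X))=\alpha$ for all $\theta$, i.e., when it is an exact upper prediction limit. Here, $\rho''$ is the law of $\xi$, and changing $\alpha$ adds an affine function to $\rho$.

Fix $\sigma$ and $n\ge2$. If $\xi$ is normal, an exact limit with uniformly minimum check risk exists at every level. If $\xi$ is not normal, Theorem 3(ii) shows that such a limit exists at no more than one level.

*Example 5* Convexity cannot be dropped from Theorem 2(ii). Let $p=1$ and $\rho(u)=1-e^{-u^2/2v}$. We show that $\bar X$, which is clearly risk unbiased, is best whenever $\tau\le v$. This contrasts with the behavior of mean unbiased estimators under bounded losses (Basu 1955).

By translation, it suffices to prove $E_0\varphi_v(\delta)\le\varphi_{\tau+v}(0)=E_0\varphi_v(\bar X)$ for $\delta\in\mathcal U$. Every such $\delta$ satisfies $E_\theta[(\delta-\theta)\varphi_v(\delta-\theta)]=0$ for all $\theta$. Put
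$$w=\frac{\tau v}{\tau+v},\qquad b=\frac{\tau}{\sqrt{\tau+v}},\qquad \lambda(\theta)=\frac{e^{-|\theta|/b}}{2b},\qquad F=\lambda*\varphi_w ,$$
so that $F-b^2F''=\varphi_w$. With $h=\tau(d-x)/(\tau+v)$ and $y=x+h$, we have
$$\varphi_\tau(x-\theta)\varphi_v(d-\theta)=\varphi_{\tau+v}(0)\,e^{-h^2/2b^2}\varphi_w(y-\theta),\qquad d-y=vh/\tau .$$
It follows that
$$\varphi_\tau(x)\varphi_v(d)-\frac{b^2}{w}\int\lambda'(\theta)\varphi_\tau(x-\theta)(d-\theta)\varphi_v(d-\theta)\,d\theta=\varphi_{\tau+v}(0)\,e^{-h^2/2b^2}\{F(y)-hF'(y)\}. \tag{11}$$

Since $e^{y^2/2w}F(y)$ is log-convex and $\tau\le v$, we have $(\log F)''\ge-1/w\ge-1/b^2$. Hence,
$$F(x)\ge F(y)\exp\Big\{-h\frac{F'(y)}{F(y)}-\frac{h^2}{2b^2}\Big\}\ge e^{-h^2/2b^2}\{F(y)-hF'(y)\}.$$
So, (11) is at most $\varphi_{\tau+v}(0)F(x)$. Now substitute $d=\delta$, integrate over the value $x$ of $\bar X$, and average over the residuals. The second term on the left contributes zero, and the required bound follows.

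## 6 Exceptional variances

We now show that the countable set in Theorem 2 cannot be omitted. We first give a sufficient condition for optimality. It uses Lagrange multipliers in the manner of the theory of locally best unbiased estimators (Barankin 1949; Stein 1950).

**Lemma 6** *Let $p=1$, and let $\rho'$ and $\rho''$ be bounded and continuous. Suppose*
$$\frac{a(t)}{a'(t)}=\int e^{t\eta}\Lambda(\eta)\,d\eta,\qquad t\in\mathbb R, \tag{12}$$
*where $\Lambda\in\mathcal K$ and $\eta\Lambda(\eta)\ge0$. Then $\delta_0$ is best risk unbiased.*

*Proof* Replacing $\rho$ with $\rho(\cdot+t_0)$ multiplies $\Lambda$ by $e^{t_0\eta}$, so we may assume $t_0=0$. By (12), the continuous functions $\varphi_\tau\rho'$ and $\int(\varphi_\tau\rho'')(\cdot-\tau\eta)\Lambda(\eta)\,d\eta$ have the same Laplace transform, and hence are equal. That is, $\rho'(d)=G(d,d)$, where
$$G(x,d)=\int e^{x\eta-\tau\eta^2/2}\rho''(d-\tau\eta)\Lambda(\eta)\,d\eta .$$
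By the sign condition, $G$ is nondecreasing in $x$. The function
$$V_x(d)=\rho(d)-\int e^{x\eta-\tau\eta^2/2}\rho'(d-\tau\eta)\Lambda(\eta)\,d\eta$$
has derivative $G(d,d)-G(x,d)$, and so it is minimized at $d=x$.

Every $\delta\in\mathcal U$ satisfies $E_\theta\rho'(\delta-\theta)=0$. Also, $e^{\bar X\eta-\tau\eta^2/2}$ is the likelihood ratio of $\theta=\tau\eta$ to $\theta=0$. So, by Fubini's theorem,
$$R(\delta,0)=E_0V_{\bar X}(\delta)\ge E_0V_{\bar X}(\bar X)=R(\bar X,0).$$
Translation gives the same inequality at every $\theta$. □

**Theorem 4** *There is a smooth, strictly convex, Lipschitz loss $\rho\notin\mathcal L_1$ on $\mathbb R$, satisfying Assumption 1, for which a best risk unbiased predictor exists when $\sigma^2/n=1/2$.*

*Proof* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$M(z)=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zy-y^2/2}\,dy .$$
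Then $M(z)+M(-z)=1/\varphi(z)$. Integration by parts gives, uniformly for $\operatorname{Re}z\ge0$ as $|z|\to\infty$,
$$M(-z)=z^{-1}-z^{-3}+O(|z|^{-5}). \tag{13}$$

*Step 1: the loss.* For $z=A+iB$ with $A>0$ and $B>1$, put $N=1+|z|^2$ and define $\rho$, with minimum value zero, by
$$\rho'(u)=\Big(N+2A\frac{d}{du}+\frac{d^2}{du^2}\Big)\Phi(\sqrt2\,u)-\frac N2 .$$
Then $\rho'(\pm\infty)=\pm N/2$ and
$$\rho''(u)=\{(2u-A)^2+B^2-1\}\varphi_{1/2}(u)>0 .$$
So, $\rho$ is smooth, strictly convex and Lipschitz, satisfies Assumption 1, and is not in $\mathcal L_1$. For $\tau=1/2$,
$$a(t)=N\{\Phi(t)-\tfrac12\}+(2A-t)\varphi(t),\qquad a'(t)=(t-z)(t-\bar z)\varphi(t).$$

*Step 2: choice of $z$.* The equation $a(z)=0$ is equivalent to
$$e^{z^2/2}=h(z),\qquad\text{where } h(z)=\sqrt{2/\pi}\,\{M(-z)-\bar z/N\}. \tag{14}$$
By (13), $h(z)=\sqrt{2/\pi}\,\{z^{-1}|z|^{-2}-z^{-3}+O(|z|^{-5})\}$.

For a large integer $k$, let $h_k=k^{-3/2}/(4\pi^2)$ and $w_k=2\pi ik+\log h_k$. Uniformly on the disc $|w-w_k|\le1$,
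$$\sqrt{2w}=(4\pi k)^{1/2}e^{i\pi/4}(1+o(1)),\qquad h(\sqrt{2w})=h_k(1+o(1)).$$
So, the continuous map $w\mapsto w_k+\log\{h(\sqrt{2w})/h_k\}$ takes this disc into itself. By Brouwer's theorem it has a fixed point $w$, and $z=\sqrt{2w}$ solves (14). As $k\to\infty$, these solutions satisfy $A\sim B\to\infty$ and $|1/\varphi(z)|=O(B^{-3})$.

We claim that, for large $k$,
$$\operatorname{Im}M(x+iB)>0\quad\text{for all }x\le A. \tag{15}$$
For $x\le0$, the left side is the integral of $\sin(By)$ against a positive, strictly decreasing function on $(0,\infty)$, and so it is positive. For $0\le x\le A$, we have $|1/\varphi(x+iB)|\le|1/\varphi(z)|$. Hence, by (13),
$$\operatorname{Im}M(x+iB)=\frac{B}{x^2+B^2}+O(B^{-3})>0 .$$
Fix $k$ so that (15) holds.

*Step 3: the multiplier.* We have
$$\frac{a(t)}{\varphi(t)}=\frac N2\int\operatorname{sgn}(y)\,e^{ty-y^2/2}\,dy+2A-t .$$
This function vanishes at $z$ and $\bar z$. So, $a(t)/a'(t)$ is its second divided difference at the points $t,z,\bar z$, to which the affine part contributes nothing.

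The corresponding divided difference of $t\mapsto e^{ty}$ is
$$\frac1B\int_0^ye^{t\eta}e^{A(y-\eta)}\sin\{B(y-\eta)\}\,d\eta .$$
Indeed, as functions of $y$, both solve $f''-2Af'+|z|^2f=e^{ty}$ with $f(0)=f'(0)=0$. By Fubini's theorem, (12) holds with
$$\Lambda(\eta)=\frac{N}{2B}\,e^{-\eta^2/2}\times\begin{cases}\ \ \,\operatorname{Im}M(A-\eta+iB),&\eta>0,\\ -\operatorname{Im}M(\eta-A+iB),&\eta<0.\end{cases}$$
Since $|M(x+iB)|\le M(A)$ for $x\le A$, we have $\Lambda\in\mathcal K$. By (15), $\eta\Lambda(\eta)\ge0$. Lemma 6 completes the proof. □

## 7 Discussion

Risk unbiasedness is defined for every loss, but it seldom singles out a predictor. In the normal model, among the losses satisfying Assumption 1, it does so for all variances only within $\mathcal L_p$. For any other such loss, and all but countably many variances, the best equivariant predictor is risk unbiased but is beaten at some parameter values by another risk unbiased predictor. In those problems, equivariance cannot be derived from unbiasedness and has to be adopted as a separate principle.

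Several questions remain. We do not know whether a loss outside $\mathcal L_1$ can have infinitely many exceptional variances, and in particular whether it can admit a best predictor for one $\sigma$ and every $n$. For $p\ge2$, we treated only rotation invariant losses. Without that restriction, we conjecture that the convex losses that work for all covariance matrices are sums of members of $\mathcal L_1$ in suitable linear coordinates. Example 5 shows that nonconvex losses behave differently, and their classification is open. Models with an unknown scale are also not covered by our results.
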